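# Single-Level Reductions in Bilevel Multiobjective Optimization: A Classification by Ordering Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Ruuska, Miettinen, and Wiecek gave sufficient conditions for a binary relation to reduce an optimistic bilevel multiobjective problem to a single-level problem. They found two classes admitting a simple reduction and asked for a common formulation. We first weaken their conditions to ones that characterize exactness on all subproblems retaining suitable optimal responses of the follower. We then consider problem classes specified by two closed convex cones in finite dimension. We list all pairs of cones for which one relation, independent of the constraints, is exact on every compact outcome set. There are four families, one of which contains both known classes. For every other pair, such a reduction fails already for linear problems. It also fails on finite outcome sets if auxiliary variables and a fixed number of copies of the outcome are allowed. For fixed rational polyhedral cones and binary linear instances, verifying optimality is in coNP for the listed pairs and $\Pi_2^p$-complete for all others.

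**Keywords** Bilevel optimization · Multiobjective optimization · Binary relations · Ordering cones · Complexity dichotomy

## 1 Introduction

In bilevel optimization, a leader chooses among decisions that a follower completes by solving a problem of their own [1]. When the two have several objectives, the solutions are obtained by discarding dominated decisions twice, first for the follower and then for the leader. It is natural to ask when one dominance relation can do the work of both.

Marcotte and Savard [2] showed that Pareto dominance in the two players' objectives does not serve this purpose, even for linear problems. Fülöp [3] and Eichfelder [4] represented the feasible set of a bilevel problem as an efficient set, which leaves the leader's optimization still to be done. Fliege and Vicente [5], and later Ivanenko and Plyasunov [6], represented the solution set itself. Their relations contain a test of lower-level optimality.

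The work closest to ours is that of Ruuska, Miettinen, and Wiecek [7]. Their Theorem 4.1 gives three sufficient conditions for a relation to produce the solution set of a bilevel multiobjective problem. They also exhibited a relation that uses only the two decisions being compared and meets the conditions in two special cases. They left open whether the two cases have a common formulation with a comparable reduction.

Related questions arise in choice theory. Aizerman and Malishevski [8] and Houy and Tadenuma [9] studied when successive choices from finite sets can be replaced by one choice. Chomicki [10] proved such a replacement when the first preference is a weak order. The prioritized composition of two relations, and the idea of testing a reduction by passing to subsets, belong to this literature. Macal and Hurter [11] observed that shrinking the constraint set can destroy bilevel optimality. Hardness of discrete bilevel optimization at the second level of the polynomial hierarchy goes back to Jeroslow [12]; see [13] for recent refinements and [14] for the use of such hardness to exclude reformulations. To our knowledge, these works do not classify the ordering cones that permit a reduction.

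Our main result, Theorem 4.1, gives this classification for closed convex cones in finite dimension and reductions independent of the constraints. Thus, for classes specified by such cones, we determine exactly when any reduction of this kind exists. Theorem 5.1 shows that, for rational polyhedral cones and binary linear instances, the same list governs all polynomial-time reductions, unless the polynomial hierarchy collapses. These reductions may read the constraints.

Section 2 fixes the notation. Section 3 sharpens the theorem of [7] for a single problem and supplies a hypothesis missing from its statement. The classification is proved in Section 4, and two more permissive notions of reduction are treated in Section 5. Section 6 contains special cases and answers the question of [7]. Section 7 concludes.

## 2 Problem Formulation

For vectors, $\leqq$ and $<$ are understood componentwise. Let $X\subset\mathbb R^{n_u}\times\mathbb R^{n_l}$ be a nonempty set of decisions $x=(x_u,x_l)$, where $n_u=0$ is allowed. Let $f_u$ and $f_l$ be the vector-valued upper-level and lower-level objective functions. Define

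$$
\begin{aligned}
y\prec_l x&\iff y_u=x_u,\quad f_l(y)\leqq f_l(x),\quad f_l(y)\ne f_l(x),\\
y\prec_u x&\iff f_u(y)\leqq f_u(x),\quad f_u(y)\neq f_u(x).
\end{aligned}
$$

For a set $A$ and any binary relation $\prec$, the *efficient set* $E(A,\prec)$ consists of the $x\in A$ for which no $y\in A$ satisfies $y\prec x$. Put

$$
I(A)=E(A,\prec_l),\qquad S(A)=E(I(A),\prec_u).
$$

The optimistic *bilevel multiobjective optimization problem* (BMOP) is to find $S(X)$. Its *induced set* is $X_I=I(X)$.

A relation $\prec$ is *exact* on $A$ if $E(A,\prec)=S(A)$. A relation on the image of an auxiliary objective function, as used in [7], is covered by pulling it back to the decisions. Every relation satisfies

$$
E(A,\prec)\cap B\subset E(B,\prec)\quad\text{whenever }B\subset A. \tag{1}
$$

A set $A$ has the *domination property* if for every $y\in A\setminus I(A)$ there is $z\in I(A)$ with $z\prec_l y$. This holds if $A$ is compact and $f_l$ is continuous: minimize the sum of the components of $f_l$ over $\{z\in A: z_u=y_u,\ f_l(z)\leqq f_l(y)\}$.

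The two relations studied in [7] are

$$
\begin{aligned}
y\prec_{\rm FV}x&\iff y\prec_l x\ \text{ or }\ (y\in X_I\text{ and }y\prec_u x),\\
y\prec_{\rm SC}x&\iff y\prec_l x\ \text{ or }\ (x\not\prec_l y\text{ and }y\prec_u x).
\end{aligned}
$$

The first depends on $X$, whereas the second does not. Since $\prec_{\rm SC}$ contains $\prec_l$ and agrees with $\prec_u$ on $I(A)$,

$$
E(A,\prec_{\rm SC})\subset S(A)\quad\text{for every }A. \tag{2}
$$

## 3 Binary Relations for a Single Problem

Theorem 4.1 and Corollary 4.1 of [7] assert that $\prec$ is exact on $X$ if

- (a) $y\prec_{\rm FV}x$ implies $y\prec x$;
- (b) $y\prec x$ and $y\in X_I$ imply $y\prec_{\rm FV}x$;
- (c) $\prec$ is transitive.

The proof uses the domination property of $X$, and this hypothesis cannot be omitted. Take $X=\{(0,0)\}\cup(\{1\}\times(0,1])$, $f_u=-x_u$, and $f_l=x_l$. Then $X_I=S(X)=\{(0,0)\}$. The relation $\prec_{\rm SC}$ is the lexicographic order of $(-x_u,x_l)$ and satisfies (a)–(c), but its efficient set is empty.

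Call $A\subset X$ *faithful* if for every $y\in A\setminus X_I$ there is $z\in A\cap X_I$ with $z\prec_l y$. In that case $I(A)=A\cap X_I$. If $X$ has the domination property, then $X$ is faithful, and so is every set obtained from it by restricting the upper-level decisions.

**Theorem 3.1** *A relation $\prec$ is exact on every faithful subset of $X$ if and only if the following hold for all $x,z\in X_I$ and $y\in X$:*

- (a′) *$z\prec_l y$ implies $z\prec y$ or $y\prec y$;*
- (b′) *$z\prec x$ if and only if $z\prec_u x$;*
- (c′) *$z\prec_l y$ and $y\prec x$ imply $z\prec x$.*

*Proof*

1. Assume (a′)–(c′) and let $A$ be faithful. By (a′), $E(A,\prec)\subset A\cap X_I$. Let $x\in A\cap X_I$. By (c′), $x$ is $\prec$-dominated in $A$ exactly when it is $\prec$-dominated in $A\cap X_I$. By (b′), this happens exactly when $x\notin S(A)$.

2. Assume exactness on faithful sets. The faithful sets $\{x\}$ and $\{x,z\}$ give $x\not\prec x$ and then (b′). If $z\prec_l y$, then $\{y,z\}$ and $\{x,y,z\}$ are faithful. The former gives (a′). If also $y\prec x$, then $x\notin S(\{x,y,z\})$. Hence $z\prec_u x$, and (b′) yields (c′). $\square$

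Conditions (a)–(c) imply (a′)–(c′), and (c′) further weakens a relaxation of (c) noted in [7]. Theorem 3.1 therefore contains the corrected theorem of [7]. Its proof applies to any two strict partial orders $\prec_l$ and $\prec_u$. The relation $\prec_{\rm SC}$ always satisfies (a′) and (b′).

The improvement is strict even among transitive relations. In problem (11) of [7], we have $(1,0)\in X_I$ and $(1,0)\prec_{\rm FV}(3,1)\prec_{\rm FV}(3,3)$, but $(1,0)\not\prec_{\rm FV}(3,3)$. Thus no relation satisfies (a)–(c). In contrast, every BMOP has a strict partial order satisfying (a′)–(c′): let $y\prec x$ if $y\in X_I$ and either $x\notin X_I$ or $y\prec_u x$.

This last order requires knowledge of $X_I$. We next determine when such knowledge can be avoided.

## 4 Binary Relations for Classes of Problems

Let $M$, $L$, and $U$ be matrices with $m$ columns. Consider the class of BMOPs for which some map $g\colon X\to\mathbb R^m$ satisfies

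$$
f_l=Lg,\qquad f_u=Ug,\qquad Mg(x)=Mg(y)\iff x_u=y_u.
$$

The map $g$ may be nonlinear; the matrices only record how the objectives are related. Every BMOP belongs to such a class, with $g=(x_u,f_l,f_u)$. Put

$$
K=\{v:Mv=0,\ Lv\leqq0\},\qquad C=\{v:Uv\leqq0\}, \tag{3}
$$

and

$$
P=K\setminus(-K),\qquad Q=C\setminus(-C),\qquad R=P\cup\bigl(Q\setminus(-P)\bigr).
$$

The statements $y\prec_l x$, $y\prec_u x$, and $y\prec_{\rm SC}x$ mean that $g(y)-g(x)$ belongs to $P$, $Q$, and $R$, respectively.

We therefore work in $\mathbb R^m$, where $w\prec_l v$ means $w-v\in P$, and similarly for the other two relations. A decision $x$ is optimal exactly when $g(x)\in S(g(X))$. Every nonempty $Y\subset\mathbb R^m$ occurs as an *outcome set* $g(X)$: take $X=\{(Mv,v):v\in Y\}$ and $g(x)=x_l$. This BMOP is linear if $Y$ is a polytope.

From now on, $K$ and $C$ may be **arbitrary closed convex cones** in $\mathbb R^m$. Write $K^\pm=K\cup(-K)$. The definitions give

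$$
P+K\subset P,\qquad Q+C\subset Q,\qquad R\cap(-R)=\emptyset .
$$

In particular, $P$ and $Q$ are convex and, when nonempty, dense in $K$ and $C$. Convexity of $R$ is equivalent to $R+R\subset R$, that is, to transitivity of $\prec_{\rm SC}$.

Every compact $Y$ has the domination property. Indeed, a functional in the relative interior of the dual cone of $K$ is nonnegative on $K$ and positive on $P$. For $v\in Y\setminus I(Y)$, any maximizer of it over $Y\cap(v+K)$ lies in $I(Y)\cap(v+P)$.

We also allow reformulations in a larger space. A *lifted reduction* consists of an integer $k\ge1$, any set $\Omega$ of auxiliary values, a set $D\subset(\mathbb R^m)^k\times\Omega$, a relation $\prec$ on $D$, and a map $\pi\colon D\to\mathbb R^m$, all independent of $Y$. Its *output* on $Y$ is

$$
\pi\bigl(E(D\cap(Y^k\times\Omega),\prec)\bigr).
$$

No regularity or computability is assumed. An ordinary relation is a lifted reduction with $k=1$.

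Call $(q,p)$ an *obstruction* if

$$
q\in Q\setminus K^\pm,\qquad p\in P,\qquad q+p\notin P\cup Q.
$$

**Lemma 4.1** *The set $R$ is convex if and only if there is no obstruction.*

*Proof* An obstruction consists of two elements of $R$ whose sum is not in $R$. Conversely, assume that there is none.

1. Let $r\in R$ and $p\in P$. If $r\in K$, then $r+p\in P$. Otherwise, $r\in Q\setminus K^\pm$, so $r+p\in P\cup Q$. Moreover, $r+p\in-P$ would give $r\in-P$. Hence $R+P\subset R$.

2. Let $q,q'\in Q\setminus(-P)$. Then $q+q'\in Q$. If $q+q'=-p$ with $p\in P$, part 1 gives $-q'=q+p\in R$, contradicting $R\cap(-R)=\emptyset$. Hence $q+q'\in R$. $\square$

The next lemma turns an obstruction into two kinds of outcome sets. Write $[N]=\{1,\dots,N\}$.

**Lemma 4.2** *Let $(q,p)$ be an obstruction.*

- (a) *For $0\le t\le1$, we have $q+tp\notin K^\pm$.*
- (b) *The triangle $T=\operatorname{conv}\{0,q,q+p\}$ satisfies $I(T)\subset[0,q+p]$ and $0\in S(T)$, whereas $0\notin S([0,q])$.*
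- (c) *There exist $b\in\mathbb R^m$, $\delta\ge0$, and $\varepsilon>0$ with the following property. Put $a_i=ib-\delta p$ and $c_i=ib+\varepsilon p$. For all $N\geq1$ and $J\subset[N]$, the points listed in*
$$
Y_{N,J}=\{0\}\cup\{a_i:i\in[N]\}\cup\{c_i:i\in J\}
$$
*are distinct, and $0\in S(Y_{N,J})$ if and only if $J=[N]$.*

*Proof*

1. If $q+tp\in-K$, then $q\in-K$, which is excluded. In particular, $q+p\notin-K$. If $q+tp\in K$, then $q+p\in K$ and hence $q+p\in P$, which is also excluded.

2. The points of $T$ are $s(q+tp)$ with $s,t\in[0,1]$. By (a), $0\in I(T)$. If $s>0$ and $t<1$, then $s(q+p)\prec_l s(q+tp)$. Thus $I(T)\subset[0,q+p]$. This segment misses $Q$, so $0\in S(T)$. On the other hand, $I([0,q])=[0,q]$ and $q\prec_u0$.

3. Let $t^*=\sup\{t\ge0:q+tp\in Q\}$. Convexity of $Q$ gives $t^*\le1$. Put $b=q+t^*p$. By (a) and the closedness of $K^\pm$, there is $\varepsilon>0$ such that $b+\tau p\notin K^\pm$ for $|\tau|\le2\varepsilon$. Put $\delta=\min\{\varepsilon,t^*\}$. Then
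$$
a_i=i\bigl(q+(t^*-\delta/i)p\bigr)\in Q,\qquad c_i=i\bigl(q+(t^*+\varepsilon/i)p\bigr)\notin Q.
$$
The first statement holds because $t^*-\delta/i$ is zero or belongs to $[0,t^*)$.

   Give the origin the index $0$. Two points with different indices differ by $j(b+\tau p)$ for a nonzero integer $j$ and some $|\tau|\le2\varepsilon$. They are therefore distinct and $\prec_l$-incomparable. Since $c_i-a_i\in P$,
$$
I(Y_{N,J})=\{0\}\cup\{a_i:i\in[N]\setminus J\}\cup\{c_i:i\in J\}. \tag{4}
$$
This set misses $Q$ exactly when $J=[N]$. $\square$

We can now prove the main result.

**Theorem 4.1** *For closed convex cones $K,C\subset\mathbb R^m$, the following are equivalent:*

- (i) *$R$ is convex.*
- (ii) *$\prec_{\rm SC}$ is exact on every set with the domination property, and in particular on every compact set.*
- (iii) *Some binary relation on $\mathbb R^m$ is exact on all segments and triangles.*
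- (iv) *Some lifted reduction has output $S(Y)$ on every finite set $Y$.*
- (v) *At least one of the following holds:*
  - (R1) *$K\cup C$ is convex;*
  - (R2) *$C\subset K\cup(-K)$;*
  - (R3) *$K$ or $C$ is a linear subspace;*
  - (R4) *$K$ and $C$ span the same subspace $W$, and there are linearly independent linear functionals $\alpha,\beta$ on $W$ such that*
$$
K=\{v\in W:\alpha(v)\ge0,\ \beta(v)\ge0\},\qquad C\supset\{v\in W:\alpha(v)\ge0,\ \beta(v)\le0\}.
$$

*Proof*

1. Under (i), $\prec_{\rm SC}$ is transitive and therefore satisfies (c′). Theorem 3.1 gives (ii), which implies (iii) and (iv).

2. Assume that (i) fails, and take an obstruction $(q,p)$. By (1) and Lemma 4.2(b), no relation is exact on both $T$ and $[0,q]$. Hence (iii) fails.

   Suppose that (iv) holds, and put $N=k+1$ and $Y=Y_{N,[N]}$. Since $0\in S(Y)$, some efficient $\omega\in D\cap(Y^k\times\Omega)$ has $\pi(\omega)=0$. At least one $c_i$ is not among the $k$ outcomes appearing in $\omega$. After $c_i$ is deleted from $Y$, the point $\omega$ remains feasible and, by (1), efficient. Thus $0\in S(Y\setminus\{c_i\})$, contradicting Lemma 4.2(c). Statements (i)–(iv) are therefore equivalent.

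3. We show that each case of (v) excludes an obstruction $(q,p)$. Under (R2), $Q\setminus K^\pm$ is empty. Under (R3), $P$ or $Q$ is empty.

   Under (R1), Lemma 4.2(a) and closedness give $t>1$ with $q+tp\notin K$. Since $K\cup C$ is a convex cone, $q+tp\in C$. Then
$$
q+p=(1-1/t)q+(1/t)(q+tp)\in Q+C\subset Q,
$$
a contradiction.

   Under (R4), let $O=\{v\in W:\alpha(v)>0>\beta(v)\}$, so that $W\setminus K^\pm=O\cup(-O)$. For $v\in O$ and small $t>0$, we have $v-tq\in O\subset C$, and hence $v\in Q$. Thus $O\subset Q$ and $(-O)\cap Q=\emptyset$, which forces $q\in O$. It follows that $\alpha(q+p)>0$, so $q+p\in O\cup P\subset Q\cup P$, a contradiction.

4. Finally, assume that $R$ is convex and that (R1)–(R3) fail. We derive (R4) in three steps.

   (a) *The spans agree.* The sets $P$ and $Q$ are dense in $K$ and $C$. Hence the closure $\bar R$ is a convex cone satisfying
$$
K\cup\bigl(C\setminus(-K)\bigr)\subset\bar R\subset K\cup C. \tag{5}
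$$
Since (R1) fails, $C\setminus(-K)$ is not dense in $C$. Thus $C\cap(-K)$ contains a nonempty open subset of $\operatorname{span}C$, and $\operatorname{span}C\subset\operatorname{span}K$.

   Since (R2) fails, the relative interior of $C$ contains some $q\notin K^\pm$. For $v\in K$ and small $t>0$, (5) gives $q+tv\in\bar R\setminus K\subset C$. Hence the two cones have a common span $W$. We work in $W$ from now on and fix $w\in C\cap\operatorname{int}(-K)$.

   (b) *The cone $\bar R$ is a half-space.* As $R$ is convex and $0\notin R$, some nonzero linear functional $\alpha$ on $W$ is nonnegative on $\bar R$. Both $q$ and $-w$ are interior points of $\bar R$, so $\alpha(q)>0>\alpha(w)$. Put $H=\ker\alpha$ and $F=C\cap H$.

   Let $v\in F$ and $t>0$. The vector $v+tw$ lies in $C\setminus\bar R$, and hence in $-K$ by (5). The vector $v+tq$ lies in $C\setminus(-K)$, and hence in $\bar R$. Letting $t\downarrow0$ gives
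$$
F\subset(-K)\cap\bar R. \tag{6}
$$
Thus $\bar R$ contains both $F$ and $-F$. The open segment between $q$ and $w$ lies in $\operatorname{int}C$ and meets $H$, so $F-F=H$. Consequently,
$$
\{v\in W:\alpha(v)\ge0\}=\bar R\subset K\cup C. \tag{7}
$$

   (c) *The cone $K$ has two facets.* Put $K_0=K\cap H$. By (6) and (7), $H=K_0\cup(-K_0)$. We have $K_0\ne H$, since otherwise $K$ would contain $H+\mathbb R_+(-w)$ and hence $q$. The proper closed convex cone $K_0$ lies in a closed half-space of $H$ bounded by a subspace $H_0$. The identity $H=K_0\cup(-K_0)$ forces it to equal this half-space.

   As $K\cap(-K)\subset H$, it follows that $K\cap(-K)=H_0$, which has codimension two in $W$. The image of $K$ in the plane $W/H_0$ is a closed pointed convex cone with nonempty interior, and the image of $K_0$ is one of its boundary rays. Hence $K=\{\alpha\ge0,\ \beta\ge0\}$ for some $\beta$ independent of $\alpha$. By (7), $C$ contains $\{\alpha\ge0,\ \beta<0\}$. Taking the closure gives (R4). $\square$

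We call $(K,C)$ *reducible* if these statements hold. By [7, Proposition 4.1], $\prec_{\rm SC}$ always satisfies conditions (a) and (b) of Section 3. Thus, whenever a class admits any reduction in the sense of (iii) or (iv), it admits one satisfying (a)–(c).

For rational matrices in (3), reducibility can be tested in polynomial time. By Lemma 4.2(a), an obstruction is specified by $q\in Q$, $p\in P$, and the four exclusions $q\notin K$, $q\notin-K$, $q+p\notin K$, and $q+p\notin Q$. Each exclusion is witnessed by a violated row or, in the last case, possibly by $U(q+p)=0$. This gives polynomially many rational systems of strict and nonstrict linear inequalities. It also shows that a rational obstruction exists whenever any obstruction does.

## 5 Alternative Notions of Reduction

We first allow a reduction to read the constraints. Fix rational matrices $M,L,U$. A *binary instance* consists of a set $Z\subset\{0,1\}^n$ given by rational linear inequalities and a rational $m\times n$ matrix $G$, with all numbers encoded in binary. It defines the BMOP with $X=\{(MGz,z):z\in Z\}$ and $g=Gz$. The *verification problem* asks whether a given $z^*\in Z$ is optimal.

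A *polynomial reduction* assigns to each instance a set $D$ of binary strings of polynomial length, a relation $\prec$ on $D$, and a map $\pi\colon D\to Z$, such that $\pi(E(D,\prec))$ is the set of optimal $z$. Given the instance, membership in $D$, the relation, and the map must be computable in polynomial time.

**Theorem 5.1** *Let $K$ and $C$ be given by (3) with fixed rational matrices. If $(K,C)$ is reducible, then a polynomial reduction exists and verification is in $\mathrm{coNP}$. Otherwise, verification is $\Pi_2^p$-complete, and no polynomial reduction exists unless $\Sigma_2^p=\Pi_2^p$.*

*Proof*

1. In the reducible case, $\prec_{\rm SC}$ is a polynomial reduction. Nonoptimality of $z^*$ is certified by a $z\in Z$ with $G(z-z^*)\in R$.

2. In general, $z^*$ is optimal exactly when every $z\in Z$ has the following two properties: $G(z-z^*)\notin P$; and, if $G(z-z^*)\in Q$, then some $z'\in Z$ satisfies $G(z'-z)\in P$. Thus verification is in $\Pi_2^p$.

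3. Let $(K,C)$ be nonreducible, and fix a rational obstruction. In Lemma 4.2(c), $t^*$ is an endpoint of an interval defined by rational linear inequalities. Hence $b,\delta,\varepsilon$ can be chosen rational. They do not depend on $N$.

   Deciding $\forall\xi\in\{0,1\}^r\,\exists\eta\in\{0,1\}^{r'}\colon\varphi(\xi,\eta)$ for a formula $\varphi$ in conjunctive normal form is $\Pi_2^p$-complete [15, 16]. Given $\varphi$, use binary variables $z=(\xi,\eta,s,\sigma)$. Impose $\xi_j\le s$ for all $j$ and $\sigma\le s$. For each clause, require the sum of the values of its literals to be at least $\sigma$. Define
$$
Gz=\Bigl(s+\sum_{j=1}^r2^{j-1}\xi_j\Bigr)b+\bigl((\delta+\varepsilon)\sigma-\delta s\bigr)p.
$$
Put $N=2^r$ and $i(\xi)=1+\sum_j2^{j-1}\xi_j$. If $s=0$, the outcome is $0$. If $(s,\sigma)=(1,0)$, every $\xi$ is feasible and gives $a_{i(\xi)}$. If $(s,\sigma)=(1,1)$, feasibility means that $\varphi(\xi,\eta)$ holds, and the outcome is $c_{i(\xi)}$.

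   The outcome set is therefore $Y_{N,J}$ with $J=\{i(\xi):\exists\eta\ \varphi(\xi,\eta)\}$. By Lemma 4.2(c), $z^*=0$ is optimal exactly when the quantified formula is true. The construction takes polynomial time, which proves hardness.

4. Under a polynomial reduction, optimality of $z^*$ means that there is $\omega\in D$ with $\pi(\omega)=z^*$ such that $\omega'\not\prec\omega$ for all $\omega'\in D$. Verification is then in $\Sigma_2^p$, so part 3 gives $\Sigma_2^p=\Pi_2^p$. $\square$

We next return to reductions independent of the constraints, but require only that they produce some optimal solutions and no nonoptimal ones.

**Theorem 5.2** *For closed convex cones $K,C\subset\mathbb R^m$, the following are equivalent:*

- (i) *$Q\setminus(-P)$ is convex.*
- (ii) *There is a basis $\lambda_1,\dots,\lambda_m$ of linear functionals whose lexicographic minimizer over every nonempty compact $Y$ lies in $S(Y)$.*
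- (iii) *Some relation satisfies $\emptyset\ne E(Y,\prec)\subset S(Y)$ for all segments and triangles $Y$.*
- (iv) *Some lifted reduction outputs a nonempty subset of $S(Y)$ on every nonempty finite $Y$.*

*Proof*

1. Let $Q'=Q\setminus(-P)$ be convex. Then $R'=P\cup Q'\cup(P+Q')$ is convex, contains $R$, and misses $0$. By separation, choose $\lambda_1\ne0$ nonpositive on $R'$. Next choose $\lambda_2$ nonzero on $\ker\lambda_1$ and nonpositive on $R'\cap\ker\lambda_1$, and continue in the successive kernels. Every vector of $R$ is then lexicographically negative. The minimizer belongs to $E(Y,\prec_{\rm SC})$, so (2) gives (ii). The lexicographic order in (ii) gives (iii) and (iv).

2. If (i) fails, there are $q,q'\in Q\setminus(-P)$ with $p=-(q+q')\in P$. Then $q+p=-q'$ lies in $(-Q)\setminus P$. This excludes $q\in K$, and $q\notin-P$ then gives $q\notin K^\pm$. Thus $(q,p)$ is an obstruction with $q+p\in-Q$. Lemma 4.2(b) yields $S(T)=\{0\}$ and $0\notin S([0,q])$. By (1), (iii) fails.

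3. For the same obstruction, redefine $a_i=\rho^iq$ and $c_i=\rho^i(q+p)$ with $\rho>1$. The difference between a point of index $i$ and a point of smaller index, divided by $\rho^i$, is within $\max\{\|q\|,\|q+p\|\}/\rho$ of $q$ or $q+p$. For large $\rho$, it lies outside $K^\pm$, so (4) holds again.

   Since $a_i\in Q$ and $c_i\in-Q$, we have $S(Y_{N,[N]})=\{0\}$, while $0\notin S(Y_{N,J})$ for $J\ne[N]$. A reduction as in (iv) must output $0$ on $Y_{N,[N]}$. Deleting an unused $c_i$, as in part 2 of the proof of Theorem 4.1, gives a contradiction. $\square$

## 6 Special Cases

In the first special case of [7], $f_u=(f_a(x_u),f_b)$ and $f_l=(f_b,f_c)$. With $g=(x_u,f_a,f_b,f_c)$ and $Mg=(x_u,f_a)$, this gives $K\subset C$. In the second, there is no upper-level decision and every lower-level objective is also an upper-level objective, so $C\subset K$.

Hence (R1) is a common formulation of the two cases, and the same relation $\prec_{\rm SC}$ reduces all its problems that have the domination property. This answers the question in [7]. Condition (R1) also covers cones that are not nested. With $n_u=0$ and scalar functions $g_1,g_2$, an example is

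$$
f_l=(g_1,\ g_1+2g_2),\qquad f_u=(2g_1+g_2,\ g_2),
$$

for which $K\cup C=\{v:2v_1+v_2\le0,\ v_1+2v_2\le0\}$.

Of the other families, (R2) includes problems with $n_u=0$ and one lower-level objective, in agreement with [10]. In (R3), one player has no strict preferences. An instance of (R4) is $n_u=0$, $f_l=(g_1,g_2)$, and $f_u=g_1-g_2$.

We can also classify the ways of sharing individual objectives between the levels. Let

$$
f_u=(f_a(x_u),f_b(x),f_d(x)),\qquad f_l=(f_b(x),f_c(x)), \tag{8}
$$

where $f_b,f_c,f_d$ have $m_b,m_c,m_d\ge0$ components, $m_b+m_c\ge1$, and $f_a$ is omitted if $n_u=0$. Take $g=(x_u,f_a,f_b,f_c,f_d)$ and $Mg=(x_u,f_a)$.

**Proposition 6.1** *The cones of (8) form a reducible pair if and only if $m_d=0$, or $n_u=m_c=0$, or $n_u=0$ and $m_b+m_c=1$.*

*Proof* The three cases give $K\subset C$, $C\subset K$, and $K^\pm=\mathbb R^m$, respectively. In every other case, $m_d\ge1$. Let $p$ have entries $-1$ in the blocks $b,c$, entries $2$ in the block $d$, and zeros elsewhere.

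1. If $n_u\ge1$, let $q$ have a nonzero $x_u$-block, entries $-1$ in the block $d$, and zeros elsewhere.
2. If $n_u=0$, then $m_c\ge1$ and $m_b+m_c\ge2$. Let $q$ have one entry $2$ in the block $c$ and all other entries $-1$.

In both cases, $p\in P$, $q\in Q\setminus K^\pm$, and $q+p\notin K\cup C$. Thus $(q,p)$ is an obstruction. $\square$

The resulting counterexamples have the form (8) with $f_a=0$. So the two cases of [7] and lexicographic optimization exhaust the reducible sharing patterns.

The proposition also separates Theorems 4.1 and 5.2. The pattern $n_u=0$, $f_l=(g_1,g_2)$, $f_u=(g_2,g_3)$ is not reducible. However,

$$
Q\setminus(-P)=\{v:v_2<0,\ v_3\le0\}\cup\{v:v_1\le0,\ v_2=0,\ v_3<0\}
$$

is convex, so lexicographic minimization finds one optimal solution on every nonempty compact outcome set.

Finally, when the leader has a decision, a criterion is available for fixed nonlinear objectives. Let $n_u\ge1$, and let $f_u$ and $f_l$ be continuous on an open set $V\subset\mathbb R^{n_u}\times\mathbb R^{n_l}$. Assume that every neighborhood of each $y\in V$ contains an $x\in V$ with $f_u(y)<f_u(x)$. This holds, for example, if $f_u$ is differentiable and its components have linearly independent gradients.

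**Proposition 6.2** *Under these assumptions, some relation on $V$ is exact on all compact subsets of $V$ if and only if*

$$
z\prec_l y\ \Longrightarrow\ f_u(z)\leqq f_u(y)\qquad\text{for all }y,z\in V. \tag{9}
$$

*In that case, $\prec_{\rm SC}$ is such a relation.*

*Proof*

1. Assume (9) and let $X\subset V$ be compact. Suppose that $x,z\in X_I$, $y\in X$, and $z\prec_l y\prec_{\rm SC}x$. Then $y\prec_u x$, and (9) gives $z\prec_u x$. Hence $\prec_{\rm SC}$ satisfies (c′), and Theorem 3.1 applies.

2. Suppose that $z\prec_l y$ and $f_{u,j}(z)>f_{u,j}(y)$ for some component $j$. The set
$$
\{x\in V:f_u(y)<f_u(x),\ f_{u,j}(x)<f_{u,j}(z)\}
$$
is nonempty and open, so it contains an $x$ with $x_u\ne y_u$. Then $x\in S(\{x,y,z\})$ but $x\notin S(\{x,y\})$. By (1), no relation is exact on both sets. $\square$

## 7 Conclusion

For optimistic bilevel problems specified by two finite-dimensional closed convex cones, a constraint-independent reduction on all compact outcome sets exists exactly in the cases (R1)–(R4). Whenever one exists, the simple relation of [7] suffices, and (R1) unifies the two special cases found there. Lifting with a fixed number of copies does not enlarge the list. For rational polyhedral cones and binary instances, polynomial-time access to the constraints does not enlarge it either, unless the polynomial hierarchy collapses.

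The negative results concern whole classes of problems. They do not exclude reductions of individual instances, or reformulations of continuous convex lower-level problems through optimality conditions. We have not determined which cones admit lifted reductions when only convex outcome sets are considered, and we have not treated the pessimistic formulation.

## References

1. Dempe, S.: Foundations of Bilevel Programming. Kluwer Academic Publishers (2002)
2. Marcotte, P., Savard, G.: A note on the Pareto optimality of solutions to the linear bilevel programming problem. Computers & Operations Research **18**(4), 355–359 (1991)
3. Fülöp, J.: On the equivalence between a linear bilevel programming problem and linear optimization over the efficient set. Tech. Rep. WP 93-1, Computer and Automation Institute, Hungarian Academy of Sciences (1993)
4. Eichfelder, G.: Multiobjective bilevel optimization. Mathematical Programming **123**(2), 419–449 (2010)
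5. Fliege, J., Vicente, L.N.: Multicriteria approach to bilevel optimization. Journal of Optimization Theory and Applications **131**(2), 209–225 (2006)
6. Ivanenko, D.S., Plyasunov, A.V.: Reducibility of bilevel programming problems to vector optimization problems. Journal of Applied and Industrial Mathematics **2**(2), 179–195 (2008)
7. Ruuska, S., Miettinen, K., Wiecek, M.M.: Connections between single-level and bilevel multiobjective optimization. Journal of Optimization Theory and Applications **153**(1), 60–74 (2012)
8. Aizerman, M.A., Malishevski, A.V.: Conditions for universal reducibility of a two-stage extremization problem to a one-stage problem. Journal of Mathematical Analysis and Applications **119**, 361–388 (1986)
9. Houy, N., Tadenuma, K.: Lexicographic compositions of multiple criteria for decision making. Journal of Economic Theory **144**, 1770–1782 (2009)
10. Chomicki, J.: Semantic optimization techniques for preference queries. arXiv:cs/0510036 (2005)
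11. Macal, C.M., Hurter, A.P.: Dependence of bilevel mathematical programs on irrelevant constraints. Computers & Operations Research **24**, 1129–1140 (1997)
12. Jeroslow, R.G.: The polynomial hierarchy and a simple model for competitive analysis. Mathematical Programming **32**, 146–164 (1985)
13. Sugishita, N., Carvalho, M.: On the computational complexity of bilevel integer linear programming. arXiv:2607.15369 (2026)
14. Woeginger, G.J.: The trouble with the second quantifier. 4OR **19**, 157–181 (2021)
15. Stockmeyer, L.J.: The polynomial-time hierarchy. Theoretical Computer Science **3**, 1–22 (1976)
16. Wrathall, C.: Complete sets and the polynomial-time hierarchy. Theoretical Computer Science **3**, 23–33 (1976)
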